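\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\begin{trivlist}\item[]{\bf Proof:}\rm}{\hfill\rule{2mm}{2mm}\end{trivlist}}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxh}{\hat{\boldsymbol{x}}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calG}{\mathcal{G}}

\begin{document}
\title{The Gain from Auxiliary Stages in Lempel--Ziv Random Coding\\
for Successive Refinement of Individual Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether adding stages can lower the \emph{total} rate of Merhav's
Lempel--Ziv (LZ78) random-coding ensemble for successive refinement, and show
that it can. We consider a fixed number $r$ of stages, of which only the last
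has a distortion constraint. The benchmark is vector quantization followed by
coding with the best model that has $n^\alpha$ states, where the sequence
length $n$ tends to infinity. First, for binary sequences under Hamming
distortion, at every level $D<1/2$ and with any fixed intermediate alphabets,
the worst-case excess rate is at least a constant times $\alpha^r$. Second,
for small $\alpha$, it is at most a constant times $\alpha^r$ under every
distortion measure, provided that the intermediate alphabets have at least
$8K+1$ letters, $K$ being the size of the final one. Both constants depend on
$r$. Thus, in the binary Hamming case, $r+1$ stages beat $r$ stages on some
sequences by a linear number of bits, for every $r$. Finally, we treat stages
that must condition on an earlier description. Here the decay is only
harmonic: for lossless coding of binary sequences with binary side
information, $\alpha\le1/2$, $r\ge2$ and large enough intermediate alphabets,
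the worst-case excess rate is $\Theta(\alpha/r)$.
\end{abstract}

\section{Introduction}

This paper concerns a question that the classical theory of successive
refinement has no reason to raise: can a description become shorter when it is
split into more stages? For optimal codes it cannot, since the stages can
always be merged.

A recent paper by Merhav \cite{m26} makes the question meaningful. It proposes
a specific ensemble for individual sequences, in which the codewords of
Stage~$k$ are drawn with probability proportional to
$2^{-LZ(\by_k|\by_1,\dots,\by_{k-1})}$. Here $LZ$ is the conditional LZ78
codelength, and $\by_1,\dots,\by_{k-1}$ are the reproductions already sent.
Merging the stages of this ensemble does not give back the single-stage
ensemble of \cite{m22}. It gives a different distribution, $\mu_r$, for the
last of $r$ reproductions. Our aim is to find out how $\mu_r$ improves with
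$r$ when the first $r-1$ stages are \emph{auxiliary}, that is, free of
distortion constraints.

One stage already competes with every finite-state model of fixed size, so we
compare with models that have $n^\alpha$ states. For binary sequences under
Hamming distortion, with auxiliary alphabets of at least 17 letters, we prove
that
\begin{equation}
\mbox{worst-case excess rate of $r$ stages}=\Theta(\alpha^r)
\end{equation}
for every fixed $r$ and $D\in[0,1/2)$, as $n\to\infty$ and then $\alpha\to0$.
The upper bound holds for every distortion measure. If the auxiliary alphabets
may depend on $\alpha$ and $r$, it needs no random coding: a cascade of
ordinary conditional LZ78 decoders attains it without knowing the model. We
also show that the position of the auxiliary stages matters. When they must
condition on an earlier description, the worst-case excess decays only like
$1/r$.

There is a difficulty on each side. For achievability, an auxiliary sequence
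must supply the state of the model where the next stage's phrases end, but
writing the state changes where they end. For the converse, the auxiliary
sequences are arbitrary, and all of them contribute to $\mu_r$ at once.

\subsection{Related work}

\emph{Successive refinement.} The probabilistic theory \cite{ec91,r94}
determines what is lost by coding in stages. For individual sequences,
finite-state encoders are treated in \cite{m25a}, and the ensemble studied
here is that of \cite[Sections 4 and 5]{m26}. Approximate chain rules for LZ
complexity, which involve a change of block length, are given in \cite{m25b}.
In the present paper all stages share one length $n$.

\emph{Redundancy of a single parsing.} For $r=1$, the upper bound $O(\alpha)$
is classical \cite{zl78,pwz92,km99}. In lossless coding, Ga\'nczorz \cite{g18}
proved a lower bound of the corresponding order, relative to high-order
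empirical entropy, for a wide class of parsing-based compressors. These are
the closest earlier results, and we claim no novelty for $r=1$. A gap between
one stage and two, at zero distortion, can also be read off from the one-bit
catastrophe of Lagarde and Perifel \cite{lp17}, by sending their compressible
word first and its shift second. We know of no earlier separation beyond two
stages, or redundancy bound that improves with $r$.

\emph{Borrowed ideas.} Generating a Markov process from coarse to fine scales
goes back to L\'evy's construction of Brownian motion; see \cite{lkwt93}.
Inserted words are used to steer an LZ78 parsing in \cite{lp17}. Recovering
the cost of arbitrary choices by summing over them is the bits-back argument
\cite{hv93}. The growing windows in our converses resemble the light-cone
arguments used for shallow circuits.

\subsection{Why extra stages help}

The intuition is as follows. LZ78 spends about $\log n$ bits per phrase and
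forgets the state of the model at the end of each one. Describing the state
again takes up to $\alpha\log n$ bits, so a fraction $\alpha$ of the rate is
wasted. If an earlier stage supplies the states at the phrase boundaries, each
phrase is coded given the states at both of its ends, and this waste
disappears. The supplied states cost nothing in net terms, because the later
stage saves the information that they carry. They form a Markov sequence whose
rate is only about $\alpha$ times the original one, and LZ78 wastes a fraction
$\alpha$ of that. Repeating the argument suggests $\alpha^r$.

\subsection{Relation to the optimality results of \cite{m26}}

The comparison with finite-state encoders in \cite{m26} lets $n$ grow before
the number of states does. This corresponds to $\alpha=0$, where our excess
rates vanish. We also stress that our converses concern the LZ ensemble, and
not all codes. A code that searches over the $n^\alpha$-state models and
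transmits the best one has vanishing excess rate for every $\alpha<1$.

\subsection{Outline}

Section~\ref{sec:setup} contains the definitions and two general tools.
Section~\ref{sec:geo} proves the converse and the achievability of the order
$\alpha^r$. Section~\ref{sec:side} treats stages that follow an earlier
description, and Section~\ref{sec:sum} concludes.

\section{Formulation and Notation Conventions}
\label{sec:setup}

Logarithms are to base 2, $h$ is the binary entropy function, and $\bz[G]$ is
the restriction of a sequence $\bz$ to a set $G$ of positions. All alphabets
are finite. They are held fixed as $n\to\infty$, and so are $r$,
$\alpha\in(0,1)$ and $D$. Every $o(n)$ term is uniform over sequences and
models.

\emph{The ensemble.} Stage~$k$, $1\le k\le r$, produces
$\by_k\in\mathcal Y_k^n$. The last sequence, $\by_r=\bxh$, is the
reproduction, and $K\dfn|\mathcal Y_r|\ge2$. An earlier description $\by_0$,
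over $K_0$ letters, may be known to both sides. Until Section~\ref{sec:side},
our theorems take it to be constant, and we then drop it from the notation.
Let $\bz_k$ be the product sequence of $\by_0,\dots,\by_k$.

Stage~$k$ parses $\bz_k$ incrementally: each phrase is the shortest word that
is not an earlier phrase, and the last one may be incomplete. Let $c_k$ be the
number of complete phrases, so that $c_k=O(n/\log n)$ \cite{zl78}. Let
$c_k(w)$ count those whose $\bz_{k-1}$-component is the word $w$, and put
\begin{equation}
\lambda_k\dfn\sum_w c_k(w)\log c_k(w).
\end{equation}
We use two properties of the conditional LZ78 code \cite{z85}: Kraft's
inequality, and $LZ(\by_k|\bz_{k-1})=\lambda_k+o(n)$. The upper estimate is
standard \cite[eq.~(18)]{m25a}. For the lower one, recall that the code
specifies the prefix of a phrase by its index among the earlier phrases with
the right side-information component. The $j$-th phrase with a given $w$ has
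at least $j/|\mathcal Y_k|$ such candidates, so the indices take at least
$\lambda_k-O(c_k)$ bits. When $\by_0$ is constant, the ordinary LZ78 code of
$\by_1$ has the same two properties.

Let $U_k(\by_k|\bz_{k-1})\propto2^{-LZ(\by_k|\bz_{k-1})}$. A constant $\by_k$
has $\lambda_k=0$, so the normalizing sum lies between $2^{-o(n)}$ and 1.
Hence
\begin{equation}\label{eq:U}
-\log U_k(\by_k|\bz_{k-1})=\lambda_k+o(n).
\end{equation}
The law of the last codeword is
\begin{equation}
\mu_r(\by_r|\by_0)\dfn\sum_{\by_1,\dots,\by_{r-1}}\ \prod_{k=1}^rU_k(\by_k|\bz_{k-1}).
\end{equation}

\emph{The total rate.} Let $\calS(\bx,D)\dfn\{\bxh:d(\bx,\bxh)\le nD\}$, which
we assume nonempty. Our figure of merit is $-\log\mu_r[\calS(\bx,D)]$. Up to
$O(\log n)$ bits, this is the total length guaranteed by the type-free scheme
of \cite[Section 5]{m26} with its best thresholds $\tau_1,\dots,\tau_{r-1}$.

To see this, note that the scheme's search sets are
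$\calG_r=\{\bz_r:\by_r\in\calS(\bx,D)\}$ and
$\calG_k=\{\bz_k:U_{k+1}[\calG_{k+1}|\bz_k]\ge2^{-n\tau_k}\}$, and that its
guaranteed length has leading term $-\log U_1[\calG_1]+n\sum_k\tau_k$. Under
the ensemble, $\Pr[\calG_{k+1}]\ge2^{-n\tau_k}\Pr[\calG_k]$ for every
$\tau_k$. The positive values of $U_{k+1}[\calG_{k+1}|\bz_k]$ fall into $O(n)$
dyadic ranges, so some $\tau_k$ makes this inequality tight within a factor
$O(n)$. Choosing $\tau_{r-1},\dots,\tau_1$ in turn gives the claim.
Constraints on the earlier stages only shrink the search sets, so a lower
bound on our figure of merit applies to the guaranteed length under such
constraints too.

\emph{The benchmark.} Put $q\dfn\lfloor n^\alpha\rfloor$. A $q$-state model is
a probability assignment
\begin{equation}
Q(\bxh|\by_0)=\prod_{i=1}^nP(\hat x_i|s_i,y_{0,i}),\qquad
s_{i+1}=f(s_i,y_{0,i},\hat x_i),
\end{equation}
with at most $q$ states and a given initial state. Let $F_\alpha(\bxh|\by_0)$
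be the minimum of $-\log Q(\bxh|\by_0)$ over these models, and let
\begin{equation}
F_\alpha(\bx,D)\dfn\min_{\bxh\in\calS(\bx,D)}F_\alpha(\bxh)\le n\log K.
\end{equation}
Both the reproduction and the model are thus tailored to $\bx$ free of charge.

\subsection{Two general tools}

Both lemmas below are proved in Appendix~\ref{app:tools}. The first is a form
of Ziv's inequality (cf.\ \cite{pwz92}). To \emph{describe} a phrase in $b$
bits means to assign it probability $2^{-b}$, given its length, under a
sub-probability assignment that is the same for all phrases of the stage.

\begin{lemma}[Describing phrases]\label{lem:ziv}
Omit any $o(n/\log n)$ complete phrases of Stage~$k$.
\begin{enumerate}
\item[(a)] If the others can be described in $b$ bits altogether, each given
its own $\bz_{k-1}$-component, then $\lambda_k\le b+o(n)$.
\item[(b)] If they can be described in $b$ bits altogether without that
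component being given, then $c_k\log n\le b+o(n)$.
\end{enumerate}
\end{lemma}

The second lemma says that a stage pays for any dependence that it creates
between different phrases. Let $(X,Y_0)$ be random sequences, and let
$\mathcal E(X)\subseteq\mathcal Y_r^n$ be a nonempty target set. Given
$(X,Y_0)$, draw $Y_1,\dots,Y_r$ from the ensemble conditioned on
$Y_r\in\mathcal E(X)$, and write $Z_k$ for the product sequences. Let $M$
record, for every stage, the phrase boundaries and the unordered set of
phrases. A subscript $m$ denotes conditioning on $M=m$. Define
\begin{equation}\label{eq:Delta}
\phi_k(G)\dfn H_m\big(Z_k[G]\,\big|\,Z_{k-1}[G]\big),\qquad
\Delta_k\dfn\sum_I\phi_k(I)-\phi_k(\{1,\dots,n\}),
\end{equation}
where $I$ runs over the intervals occupied by the phrases of Stage~$k$, and
\begin{equation}
\delta_k(G,G')\dfn I_m\big(Z_k[G];Z_k[G']\big)-I_m\big(Z_{k-1}[G];Z_{k-1}[G']\big).
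\end{equation}
Expectations of these quantities are taken over $m$.

\begin{lemma}[The cost of dependence]\label{lem:dep}
We have $H(M)=o(n)$, $\Delta_k\ge0$, and the following.
\begin{enumerate}
\item[(a)] $H_m(Z_k[I])\le\log n$ for every phrase interval $I$ of Stage~$k$.
\item[(b)] If $G_1,G_1',G_2,G_2',\dots$ are pairwise disjoint unions of such
intervals, then $\sum_j\delta_k(G_j,G_j')\le\Delta_k$.
\item[(c)] $E\{-\log\mu_r[\mathcal E(X)|Y_0]\}\ge
I(X;Z_r|Y_0)+\sum_{k=1}^rE\Delta_k-o(n)$.
\end{enumerate}
Part (b) and $\Delta_k\ge0$ hold for any partition into intervals, whenever
$Z_{k-1}$ is a component of $Z_k$.
\end{lemma}

\section{The geometric law}
\label{sec:geo}

\subsection{Converse}

\begin{theorem}[Converse]\label{thm:conv}
Let the source and reproduction alphabets be binary, let $d$ be the Hamming
distortion, and fix $r\ge1$, $0<\alpha<1$, $0\le D<1/2$ and arbitrary
auxiliary alphabets. For all large $n$, there is $\bx\in\{0,1\}^n$ with
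\begin{equation}
-\log\mu_r[\calS(\bx,D)]\ \ge\ F_\alpha(\bx,D)
+\frac{1-h(D)}{4}\left(\frac{\alpha}{30(r+2)}\right)^rn-o(n).
\end{equation}
\end{theorem}

The proof uses random messages that each appear twice, at $r+1$ different
distance scales. The messages of the finest scale keep the phrases of the last
stage short. All coarser messages must then be present in the preceding
stages, or else be paid for twice. Each stage disposes of one scale in this
way, and one scale is left over.

\begin{proof}
\emph{Step 1: the source.} Put
\[
a=\frac{\alpha}{r+2},\quad b=\lfloor a\log n\rfloor,\quad
g=\left\lceil\frac{2b}{1-h(D)}\right\rceil,\quad
L=\left\lceil\frac{\log n}{b}\right\rceil+2.
\]
For large $n$, we have $L\le1/a+4$, and hence $4L+1\le10/a$. By the channel
coding theorem, there are $2^b$ distinct codewords of length $g$ whose error
probability tends to zero on a binary symmetric channel with crossover
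probability $D$. A \emph{message} is a uniformly distributed $b$-bit string.

Define $j$-shells and $j$-blocks for $j=r,r-1,\dots,0$ as follows.
\begin{itemize}
\item An $r$-shell of a message $\theta$ is its codeword.
\item A $j$-block $E$ has its own message $\theta_E$ and consists of two
consecutive $j$-shells of $\theta_E$.
\item A $(j-1)$-shell of $\theta$ is a $j$-shell of $\theta$ with a
\emph{margin} on each side. Each margin consists of $L$ new $j$-blocks.
\end{itemize}
Different blocks have independent messages. A $j$-shell has length
$g(4L+1)^{r-j}$, and blocks with the same index are disjoint. For an $i$-block
$E$ and $j\ge i$, let $W_j(E)$ and $W_j'(E)$ be the intervals occupied by the
two $j$-shells of $\theta_E$.

Let $\tilde X$ be the first $n$ bits of a concatenation of independent
0-blocks. From now on, we consider only blocks that lie in complete 0-blocks,
and $\Theta$ denotes the collection of their messages. The number $N_0$ of
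complete 0-blocks satisfies
\begin{equation}\label{eq:N0}
bN_0\ge\frac{1-h(D)}4\left(\frac a{10}\right)^rn-o(n).
\end{equation}
A finite-state model can generate $\tilde X$ by storing the position within
the 0-block and one message for each of the $r+1$ indices. While the first
copy of a codeword is being produced, it stores the least message consistent
with the bits so far. This takes $2^{(r+1)b}O(\log n)\le q$ states.

Let $X$ be the modulo-2 sum of $\tilde X$ and an independent Bernoulli($D$)
sequence conditioned to have weight at most $nD$. The conditioning event has
probability bounded away from zero. The noise therefore has entropy
$nh(D)-o(n)$, and each noisy codeword can still be decoded with vanishing
error probability. Since $\tilde X\in\calS(X,D)$ always, and by Fano's
inequality,
\begin{equation}\label{eq:source}
F_\alpha(X,D)\le H(\Theta)+O(\log n),\qquad H(X)\ge H(\Theta)+nh(D)-o(n).
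\end{equation}

\emph{Step 2: the noise as one more stage.} Apply Lemma~\ref{lem:dep} with
$\mathcal E(X)=\calS(X,D)$. Let $Z_{r+1}$ be the product sequence of $Z_r$ and
$X$, and define $\Delta_{r+1}$ by (\ref{eq:Delta}), with single positions as
the intervals. Since $X$ and $Y_r$ differ in at most $nD$ places, and $M$ is a
function of $Z_r$, we have $E\Delta_{r+1}\le nh(D)-H(X|Z_r)$.
Lemma~\ref{lem:dep}(c) and (\ref{eq:source}) now give
\begin{equation}\label{eq:excess}
E\big\{-\log\mu_r[\calS(X,D)]-F_\alpha(X,D)\big\}\ge\sum_{k=1}^{r+1}E\Delta_k-o(n).
\end{equation}

\emph{Step 3: passing to the preceding stage.} Fix $m$, and let
$\xi\dfn H(\Theta)-H_m(\Theta)\ge0$. Then $E\xi\le H(M)=o(n)$, and any $u$
messages have joint entropy at least $ub-\xi$ given $M=m$. For $0\le j\le r$,
define
\[
e_j\dfn\max_{0\le i\le j}\ \sum_{i\text{-blocks }E}
\Big\{H_m\big(\theta_E\big|Z_j[W_j(E)]\big)+H_m\big(\theta_E\big|Z_j[W'_j(E)]\big)\Big\}.
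\]
Let $e_{r+1}$ be the sum, over all blocks $E$, of
$H_m(\theta_E|X[W_r(E)])+H_m(\theta_E|X[W_r'(E)])$. Fano's inequality gives
$Ee_{r+1}=o(n)$.

For disjoint sets $G,G'$, write $A,A'$ for the restrictions of $Z_j$ to them,
and $B,B'$ for those of $Z_{j-1}$. Then
$\delta_j(G,G')=I_m(A;A'|B)+I_m(B;A'|B')$. For any message $\theta$,
\begin{align}
H_m(\theta|B)&=I_m(\theta;A|B)+H_m(\theta|A)\nonumber\\
&\le I_m(A';A|B)+H_m(\theta|A')+H_m(\theta|A)\nonumber\\
&\le\delta_j(G,G')+H_m(\theta|A')+H_m(\theta|A).\label{eq:pass}
\end{align}
By symmetry, the same bound holds for $H_m(\theta|B')$. Taking $j=r+1$,
$G=W_r(E)$ and $G'=W_r'(E)$, and using Lemma~\ref{lem:dep}(b), we obtain
\begin{equation}\label{eq:start}
e_r\le2\Delta_{r+1}+2e_{r+1}.
\end{equation}

Now let $0\le i<j\le r$. Call an $i$-block $E$ \emph{bad} if one of the four
margins that extend $W_j(E),W_j'(E)$ to $W_{j-1}(E),W_{j-1}'(E)$ lies inside a
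single phrase of Stage~$j$. Suppose that there are $t$ bad blocks, and choose
one such margin $J$ in each. By Lemma~\ref{lem:dep}(a),
$H_m(Z_j[J])\le\log n$. The chosen margins consist of $tL$ distinct
$j$-blocks, whose messages therefore have joint entropy at most
$t\log n+e_j$. Hence $tLb-\xi\le t\log n+e_j$, and the choice of $L$ gives
\begin{equation}\label{eq:bad}
2bt\le e_j+\xi.
\end{equation}

If $E$ is not bad, let $G$ be the union of the phrase intervals of Stage~$j$
that meet $W_j(E)$, and define $G'$ likewise. Then
$W_j(E)\subseteq G\subseteq W_{j-1}(E)$, and similarly for $G'$. In
particular, all these sets are disjoint. Sum (\ref{eq:pass}) and its symmetric
version over these blocks, and apply Lemma~\ref{lem:dep}(b). Each bad block
contributes at most $2b$ to the sum defining $e_{j-1}$. By (\ref{eq:bad}), and
since $i$ was arbitrary,
\begin{equation}\label{eq:rec}
e_{j-1}\le2\Delta_j+3e_j+\xi.
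\end{equation}

\emph{Step 4: the remaining scale.} Since $Z_0$ is constant,
$e_0\ge2(bN_0-\xi)$. On the other hand, (\ref{eq:start}) and (\ref{eq:rec})
give
\[
e_0\le2\cdot3^r\Big(\sum_{k=1}^{r+1}\Delta_k+e_{r+1}+\xi\Big).
\]
Averaging over $m$ yields $\sum_kE\Delta_k\ge3^{-r}bN_0-o(n)$. By
(\ref{eq:N0}) and (\ref{eq:excess}), the claimed inequality holds in
expectation, and hence for some value of $X$.
\end{proof}

\subsection{Achievability}

The order $\alpha^r$ is attained for each reproduction separately. This is why
the distortion measure plays no role in the next theorem.

\begin{theorem}[Achievability]\label{thm:ach}
Fix $r\ge1$ and $K\ge2$.
\begin{enumerate}
\item[(a)] There are $C$ and $\alpha_0>0$, depending only on $K$ and $r$, with
the following property. If $\alpha\le\alpha_0$ and each auxiliary alphabet has
at least $8K+1$ letters, then every $\bxh$ satisfies
\begin{equation}
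-\log\mu_r(\bxh)\le(1+C\alpha^r)F_\alpha(\bxh)+o(n).
\end{equation}
Consequently, for every $\bx$, $d$ and $D$,
\begin{equation}
-\log\mu_r[\calS(\bx,D)]\le(1+C\alpha^r)F_\alpha(\bx,D)+o(n).
\end{equation}
\item[(b)] If $\alpha<1/6$ and the auxiliary alphabets are large enough, in
terms of $K$, $r$ and $\alpha$, then for every $\by_r=\bxh$ there are
$\by_1,\dots,\by_{r-1}$ with
\begin{equation}
\sum_{k=1}^rLZ(\by_k|\by_1,\dots,\by_{k-1})\le\big(1+(3\alpha)^r\big)F_\alpha(\bxh)+o(n).
\end{equation}
\end{enumerate}
\end{theorem}

The construction does not try to predict where a phrase will end. It waits
until the unfinished phrase, together with the current state, is rare. A short
tag then suffices to make the phrase new, which forces it to end there.

\begin{proof}
\emph{Step 1: the auxiliary sequences.} Let $Q$ attain $F_\alpha(\bxh)$. For a
constant $\epsilon>0$, to be chosen in Step~6, put
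\[
p=3\lceil\log K\rceil+3r+1,\quad g=\lceil\epsilon\log n\rceil,\quad
B=K^g2^{r(g+2)},\quad N=2^{pg-1}.
\]
Then $B\ge n^\epsilon$, and $N\ge B^3$ for large $n$. We require
\begin{equation}\label{eq:par}
\beta\dfn\alpha+(p+1)(1+\log K)\epsilon\le\tfrac16,\qquad
(p+3)(r+\log K)\epsilon\le\tfrac14.
\end{equation}
Divide time into \emph{cells} of length $g$. An incomplete last cell meets
$O(\log n)$ phrases, which we omit whenever Lemma~\ref{lem:ziv} is used. In
this proof, $s_t$ denotes the state of $Q$ at the start of cell $t$.

For each $k=2,\dots,r$, we will select disjoint runs of $p+1$ cells, called
\emph{$k$-zones}; the last may be cut off by the end of the sequence. Outside
the $k$-zones, $\by_{k-1}$ is blank. Inside a $k$-zone, each of its letters has
four fields:
\begin{enumerate}
\item a flag, raised only at the first position of the zone;
\item the letter of $\bxh$ at that position;
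\item a digit in base $\lceil2^{\alpha/\epsilon}\rceil$, such that the $g$
digits in cell $t$ spell out $s_t$;
\item a bit. The bits in the first $p$ cells form the \emph{tag} of the zone,
and those in the last cell are zero.
\end{enumerate}

The zones are selected from left to right, for all $k$ together. Whenever cell
$t$ is not covered by a previously opened $k$-zone, Stage~$k$ \emph{inspects}
the \emph{key} $(v,s_t)$. Here $v$ is the unfinished, possibly empty, phrase
of $\bz_k$ at the start of the cell, which is determined by the earlier cells.
If Stage~$k$ has found this key fewer than $N$ times before, a $k$-zone is
opened at cell $t$. Its tag is drawn uniformly from the $pg$-bit strings that
this stage has not yet used with this key. At least half of all strings are
available. Steps 2--5 hold for every outcome of these draws.

\emph{Step 2: each zone ends a phrase.} Suppose that a $k$-zone is opened with
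key $(v,s_t)$, and let $w$ be the restriction of $\bz_k$ to its first $p$
cells. If the unfinished phrase did not end in these cells, $vw$ would be an
earlier phrase. The flag, digits and bits of $w$ would then show that an
earlier $k$-zone had the same key and the same tag, which is impossible. Hence
a phrase ends in the first $p$ cells of every complete $k$-zone, and there are
at most $c_k+1$ zones with index $k$.

\emph{Step 3: almost all phrases end well inside zones.} The \emph{content} of
a cell consists of its letters of $\bxh$ and, for each $k$, its membership in
a $k$-zone, its flag and its bits. There are at most $B$ contents. The state
$s_t$ and the content of cell $t$ determine $s_{t+1}$ and all $r$ sequences on
that cell.

Call a word \emph{short} if its length is at most $(p+1)g$, and \emph{long}
otherwise. A short subword of $\bz_k$ lies within $p+2$ consecutive cells. The
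number of short phrases of Stage~$k$, and the number of its keys with a short
$v$, are therefore each at most
\[
N_s\dfn qB^{p+2}\big((p+2)g+1\big)^2.
\]
By (\ref{eq:par}), $gBN_s\le\sqrt n$ for large $n$.

Consider a key $(v,s_t)$ with a long $v$. By Step~2, cell $t-1$ is not the
last cell of a $k$-zone. So a key was inspected at cell $t-1$ and no zone was
opened, which means that this key had already been found $N$ times. There are
at most $n/N$ such keys. Each of them, together with the content of cell
$t-1$, determines $(v,s_t)$. Stage~$k$ thus meets at most $N_s+Bn/N$ distinct
keys.

Call cells $2,\dots,p$ of a $k$-zone its \emph{inner} cells. A phrase that
ends in cell $p+1$ of a $k$-zone is short, by Step~2. A long phrase that does
not end in an inner cell must therefore end in a cell at which a key was
inspected. It is determined by that key, the content of the cell and its
endpoint. Since phrases are distinct, the number of such phrases is at most
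\[
gB(N_s+Bn/N)\le\sqrt n+gn^{1-\epsilon}.
\]
Call a phrase \emph{regular} if it is long, and both it and its predecessor
end in inner cells of $k$-zones. We have shown that, for $k\ge2$, all but
$o(n/\log n)$ phrases of Stage~$k$ are regular.

\emph{Step 4: the codelengths telescope.} Let $\sigma_t$ be the pair formed by
$s_t$ and the letters of $\bxh$ in cell $t$. For a sequence drawn from $Q$,
the corresponding pairs form a homogeneous Markov chain. For $k<r$, let $C_k$
be the set of complete cells in zones with indices $2,\dots,k+1$, and let
$C_r$ consist of all complete cells. Let $2^{-\Phi_k}$ be the probability that
the chain agrees with $\sigma_t$ at every $t\in C_k$. Then
$\Phi_r\le F_\alpha(\bxh)$. Let $T_k$ be the number of tag bits in $\by_k$, so
that $T_r=0$. Put $T=\sum_kT_k$ and $\ell_k=c_k\log n$.

Every description below begins with the \emph{layout} of the phrase. This
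gives its offset within a cell and, for each cell that it meets and each zone
index, the rank of that cell in its zone, if any. The layouts of a stage take
$O(c_k\log g+n/g)=o(n)$ bits. Tag bits are always described verbatim.

Let $k\ge2$, and consider a regular phrase whose predecessor ends in cell
$u-1$ and which itself ends in cell $u'+1$. It contains cells $u,\dots,u'$,
where $u\le u'$, and cells $u-1,u,u',u'+1$ all belong to $k$-zones. In the two
outer cells, any letters of $\bxh$ and digits needed for $\by_k$ can be copied
from $\by_{k-1}$. The $\bz_{k-1}$-component also displays $\sigma_t$ for all
$t\in C_{k-1}\cap[u,u']$. We describe the pairs at $C_k\cap[u,u']$ by their
conditional probability given the displayed pairs. By homogeneity, this rule
does not depend on the location of the phrase.

Since $u,u'\in C_{k-1}$, the stretches of the chain belonging to different
phrases are independent given its values on $C_{k-1}$, and they have exactly
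these conditional laws. The product of our conditional probabilities is
therefore at least $2^{-(\Phi_k-\Phi_{k-1})}$. Lemma~\ref{lem:ziv}(a) gives
\begin{equation}\label{eq:tele}
\lambda_k\le\Phi_k-\Phi_{k-1}+T_k+o(n),\qquad 2\le k\le r.
\end{equation}

For a phrase of Stage~1, consider the cells of $C_1$ that it meets. Describe
the first pair $\sigma_t$ in $\log q+g\log K$ bits, and each further pair by
its transition probability from the preceding one. No transition is used by
two phrases, so $\lambda_1\le\Phi_1+T_1+\beta\ell_1+o(n)$. Adding
(\ref{eq:tele}), we obtain
\begin{equation}\label{eq:sum}
\sum_{k=1}^r\lambda_k\le\Phi_r+\beta\ell_1+T+o(n).
\end{equation}

\emph{Step 5: the phrase counts decrease geometrically.} For $k<r$, a phrase
of Stage~$k$ is determined by its layout, its tag bits, the letters of $\bxh$
in the cells of $C_k$ that it meets, and one state for each maximal run of
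such cells. Put $c=\sum_{i=2}^{k+1}(c_i+1)$. By Step~2, $C_k$ has at most $c$
maximal runs and at most $(p+1)c$ cells. Counting a run or a cell once for
each phrase that meets it adds at most $c_k$ to either number. The
descriptions thus take at most
\[
(c+c_k)\big[\log q+(p+1)g(1+\log K)\big]+o(n)
\]
bits, and Lemma~\ref{lem:ziv}(b) gives
\begin{equation}\label{eq:count}
\ell_k\le\beta\Big(\ell_k+\sum_{i=2}^{k+1}\ell_i\Big)+o(n),\qquad k<r.
\end{equation}
For Stage~$r$, use the description given for Stage~1, with $C_r$ in place of
$C_1$ and with all tag bits included. By Step~2,
$T\le p\epsilon\sum_{i=2}^r\ell_i+o(n)$, and so
\begin{equation}\label{eq:countr}
\ell_r\le\Phi_r+\beta\Big(\ell_r+\sum_{i=2}^r\ell_i\Big)+o(n).
\end{equation}

We claim that $\ell_k\le2\beta\ell_{k+1}+o(n)$ for $k<r$. If this holds for
all smaller indices, then $\sum_{i\le k}\ell_i\le\frac32\ell_k+o(n)$, because
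$2\beta\le1/3$. Inequality (\ref{eq:count}) then gives
$(1-\frac52\beta)\ell_k\le\beta\ell_{k+1}+o(n)$, and the claim follows from
$1-\frac52\beta>\frac12$. In the same way, (\ref{eq:countr}) gives
$\ell_r\le2\Phi_r+o(n)$. Substituting into (\ref{eq:sum}), we find
\begin{equation}\label{eq:main}
\sum_{k=1}^r\lambda_k\le\big(1+(2\beta)^r\big)F_\alpha(\bxh)+T+o(n),\qquad
T\le3p\epsilon F_\alpha(\bxh)+o(n).
\end{equation}

\emph{Step 6: the tags.} For part (b), take $\epsilon$ so small that
(\ref{eq:par}) holds and $(2\beta)^r+3p\epsilon\le(3\alpha)^r$. Any outcome of
the construction then has the required length.

For part (a), take $\epsilon=\alpha$. The digits are then binary, so $8K+1$
letters suffice. Also, (\ref{eq:par}) holds for $\alpha\le\alpha_0(K,r)$, and
$(2\beta)^r=C\alpha^r$ with $C=C(K,r)$. The tags are no longer negligible, but
the sum defining $\mu_r$ recovers their cost. There are $o(n)$ zones, and each
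tag is uniform over at least half of all strings. An outcome
$\omega=(\by_1,\dots,\by_{r-1})$ therefore has probability
$\Pr(\omega)\le2^{-T(\omega)+o(n)}$. By (\ref{eq:U}) and (\ref{eq:main}), its
contribution to $\mu_r(\bxh)$ is at least
\[
\Pr(\omega)\,2^{-(1+C\alpha^r)F_\alpha(\bxh)-o(n)}.
\]
Summing over $\omega$ proves the first assertion of (a). The second follows by
choosing the $\bxh$ that attains $F_\alpha(\bx,D)$.
\end{proof}

\subsection{The hierarchy of stages}

Combining the two theorems gives a statement that no longer involves
finite-state models.

\begin{corollary}[Every further stage helps]
For binary sequences under Hamming distortion, and for every $r\ge1$ and
$0\le D<1/2$, there is $\gamma>0$ with the following property. Let $\mu_r$
have arbitrary fixed auxiliary alphabets, and let $\mu_{r+1}$ have auxiliary
alphabets of 17 letters. For all large $n$, some $\bx\in\{0,1\}^n$ satisfies
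\begin{equation}
-\log\mu_{r+1}[\calS(\bx,D)]\le-\log\mu_r[\calS(\bx,D)]-\gamma n.
\end{equation}
\end{corollary}

\begin{proof}
Take $\bx$ from Theorem~\ref{thm:conv}, and apply Theorem~\ref{thm:ach}(a)
with $r+1$ stages. Since $F_\alpha(\bx,D)\le n$, the saving is at least
$(c\alpha^r-C\alpha^{r+1})n-o(n)$, where $c>0$ and $C$ depend only on $r$ and
$D$. Now choose $\alpha$ small enough.
\end{proof}

\section{Extension to stages that follow an earlier description}
\label{sec:side}

The early stages in Theorem~\ref{thm:ach} see mostly blanks, so their phrases
are long. Once an incompressible description $\by_0$ has been sent, it is part
of every later parsing, and most phrases have length $O(\log n)$. Additional
stages still help, but more slowly.

\begin{theorem}[The harmonic law]\label{thm:side}
Fix $0<\alpha<1$.
\begin{enumerate}
\item[(a)] Let $K_0=K=2$ and $r\ge1$, with arbitrary auxiliary alphabets. For
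all large $n$, there are $\by_0$ and $\bxh$ with
\begin{equation}
-\log\mu_r(\bxh|\by_0)\ge F_\alpha(\bxh|\by_0)+\frac{\alpha}{18r}\,n-o(n).
\end{equation}
\item[(b)] Let $r\ge2$, and let the auxiliary alphabets be large enough, in
terms of $\alpha$, $K_0$ and $K$. Then, for all $\by_0$ and $\bxh$,
\begin{equation}
-\log\mu_r(\bxh|\by_0)\le F_\alpha(\bxh|\by_0)
+\frac{16\alpha\log(K_0K)}{(1-\alpha)(r-1)}\,n+o(n).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:side}. For $K_0=K=2$, $\alpha\le1/2$ and
$r\ge2$, the two excess rates are within an absolute constant factor of each
other.

Part (b) covers every $\alpha<1$, and it has a consequence for the problem
with two distortion constraints. Recall that the type-free scheme of
\cite[Proposition 2]{m26}, with measures $U$ and $V$, achieves the stage rates
$-\frac1n\log U[\calG_\tau]$ and $\tau$. Here $\calG_\tau$ is the set of
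admissible first codewords given which the second distortion ball has
$V$-probability at least $2^{-n\tau}$. Let $U$ now be the joint law of $r_1$
stages, the last of which is the first reproduction. Let $V$ be
$\mu_{r_2}(\cdot|\bz_{r_1})$, formed from $r_2$ further stages.

\begin{corollary}[Two descriptions]
For every $\alpha<1$ and $\gamma>0$, there are $r_1$, $r_2$ and auxiliary
alphabets such that the following holds for all large $n$. For every $\bx$ and
every pair $(\bxh_1,\bxh_2)$ meeting the two distortion constraints, the
threshold $\tau=F_\alpha(\bxh_2|\bxh_1)/n+\gamma$ gives
\begin{equation}
-\frac1n\log U[\calG_\tau]\le\frac1nF_\alpha(\bxh_1)+\gamma.
\end{equation}
\end{corollary}

\begin{proof}
Choose $r_1$ and its alphabets so that the excess rate in
Theorem~\ref{thm:side}(b), with $K_0=1$, is below $\gamma$. Then do the same
for $r_2$, with $\bz_{r_1}$ as the side information. If the last component of
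$\bz_{r_1}$ is $\bxh_1$, then
$F_\alpha(\bxh_2|\bz_{r_1})\le F_\alpha(\bxh_2|\bxh_1)$, and so
$\bz_{r_1}\in\calG_\tau$. Hence $U[\calG_\tau]\ge\mu_{r_1}(\bxh_1)$.
\end{proof}

\section{Summary and Conclusion}
\label{sec:sum}

Auxiliary stages strengthen the LZ ensemble. For binary sequences under
Hamming distortion, with auxiliary alphabets of at least 17 letters, the
worst-case excess rate of $r$ stages over $n^\alpha$-state models has order
$\alpha^r$ as $\alpha\to0$. No finite number of stages exhausts the gain. In
lossless binary coding after a binary description, with $\alpha\le1/2$ and
large enough auxiliary alphabets, the order is $\alpha/r$.

Three points remain unresolved. The constants in Theorems~\ref{thm:conv} and
\ref{thm:ach} depend differently on $r$, so only the power of $\alpha$ is
determined. The geometric upper bound is proved only for small $\alpha$, while
for general $\alpha<1$ we have the harmonic one. Finally, we have not shown
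that binary auxiliary alphabets suffice.

\appendix
\section{Proofs of the two general tools}
\label{app:tools}

\emph{Proof of Lemma~\ref{lem:ziv}.} If $c$ distinct words have probabilities
summing to at most one, then the product of these probabilities is at most
$c^{-c}$. Their descriptions therefore take at least $c\log c$ bits. For (a),
apply this to the retained phrases with each component $w$. Restoring an
omitted phrase increases $\sum_wc_k(w)\log c_k(w)$ by at most $\log(en)$.

For (b), group the phrases by length instead. The resulting sum differs from
$c_k\log c_k$ by $c_k$ times the empirical entropy of the lengths, and this
product is at most $c_k\log(en/c_k)=o(n)$. Finally,
$c_k\log n-c_k\log c_k=c_k\log(n/c_k)=o(n)$. \hfill\rule{2mm}{2mm}

\medskip
\emph{Proof of Lemma~\ref{lem:dep}.} The phrases of a stage form a tree with
$O(n/\log n)$ nodes over a fixed alphabet, and there are $2^{O(n/\log n)}$
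such trees. There are $2^{o(n)}$ ways to place $O(n/\log n)$ boundaries. Hence
$H(M)=o(n)$. Given $M=m$, every phrase, including an incomplete one, belongs
to a known set of at most $n$ words. This proves (a).

Since conditioning reduces entropy, $\phi_k$ is subadditive over disjoint
unions, and so $\Delta_k\ge0$. As $Z_{k-1}$ is a component of $Z_k$,
\[
\delta_k(G,G')=\phi_k(G)+\phi_k(G')-\phi_k(G\cup G').
\]
Starting from the phrase intervals, merge them into the sets $G_j$ and $G_j'$,
then merge each $G_j$ with $G_j'$, and finally merge everything. None of these
three operations increases the sum of $\phi_k$ over the parts. The second
decreases it by $\sum_j\delta_k(G_j,G_j')$, and the total decrease is
$\Delta_k$. This proves (b).

Given $(X,Y_0)$, the probability of $Z_r$ is
$\prod_kU_k(Y_k|Z_{k-1})/\mu_r[\mathcal E(X)|Y_0]$. By (\ref{eq:U}),
\[
E\{-\log\mu_r[\mathcal E(X)|Y_0]\}=\sum_kE\lambda_k-H(Z_r|X,Y_0)+o(n).
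\]
The numbers $c_k(w)$ and $\lambda_k$ are determined by $m$. For a complete
phrase interval $I$, the word $Z_k[I]$ takes at most $c_k(w)$ values given
$M=m$ and $Z_{k-1}[I]=w$. Hence
$\phi_k(I)\le E\{\log c_k(Z_{k-1}[I])\,|\,M=m\}$, and these bounds sum to
$\lambda_k$. Allowing $\log n$ for an incomplete phrase, we get
\[
\lambda_k+\log n\ge\Delta_k+H_m(Z_k|Z_{k-1}).
\]
Sum over $k$, average over $m$, and use
$H(Z_r|Y_0,M)\ge H(Z_r|Y_0)-H(M)$ to obtain (c). \hfill\rule{2mm}{2mm}

\section{Proof of the harmonic law}
\label{app:side}

\emph{Part (a).} Let $Y_0$ consist of independent fair bits. Independently,
let $X$ be the first $n$ bits of a concatenation of blocks, each with its own
uniform message of $b=\lfloor\frac\alpha2\log n\rfloor$ bits. A block has two
identical halves. Each half is the message with $r$ margins on either side,
and each margin consists of $\lceil2\log n\rceil$ zeros. Let $\Theta$ collect
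the messages of the complete blocks. The sequence $X$ is generated by a model
with $2^bO(\log n)\le q$ states, and a block has length
$(8r+\alpha+o(1))\log n$. Therefore
\[
F_\alpha(X|Y_0)\le H(\Theta)+O(\log n),\qquad
H(\Theta)\ge\frac{\alpha n}{18r}-o(n).
\]

Apply Lemma~\ref{lem:dep} with $\mathcal E(X)=\{X\}$. Fix $m$, and put
$\xi=H(\Theta)-H_m(\Theta)$ and $\xi'=n-H_m(Y_0)$. Both are nonnegative and
have mean $o(n)$. Call a complete block bad if one of its margins lies inside
a phrase of some stage, and good otherwise. On such a margin, $Y_0$ has
entropy at most $\log n$ given $M=m$. If there are $t$ bad blocks, then
$2t\log n-\xi'\le t\log n$, and so $tb\le\xi'$.

In a good block, let $W_k$ and $W_k'$ be the two message intervals, each
extended by $r-k$ margins on both sides. Let $J_k$ be the sum of
$I_m(Z_k[W_k];Z_k[W_k'])$ over the good blocks. The phrases of Stage~$k$ that
meet $W_k$ lie within $W_{k-1}$, and likewise for $W_k'$.
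Lemma~\ref{lem:dep}(b) thus gives $J_k\le J_{k-1}+\Delta_k$.

Since $Y_r=X$ displays each message in both halves,
$J_r\ge H(\Theta)-\xi'-\xi$. Since any $u$ bits of $Y_0$ have entropy between
$u-\xi'$ and $u$ given $M=m$, we have $J_0\le\xi'$. Hence
$\sum_kE\Delta_k\ge H(\Theta)-o(n)$. Also,
$I(X;Z_r|Y_0)=H(X)\ge H(\Theta)$. Lemma~\ref{lem:dep}(c) now gives
$E\{-\log\mu_r(X|Y_0)\}\ge2H(\Theta)-o(n)$, which proves (a).

\medskip
\emph{Part (b): the construction.} The stages will pass the state of the model
to one another. Let $Q$ attain $F_\alpha(\bxh|\by_0)$, and put
\[
\eta=\frac{1-\alpha}4,\qquad
g=\left\lfloor\frac{(1-\alpha)\log n}{8\log(K_0K)}\right\rfloor,
\]
so that $q(K_0K)^{4g}\le n^{1-2\eta}$. Fix a base $A$ such that $A^g>2n$ for
large $n$. Divide time into \emph{pieces}, each made of two cells of length
$g$, and assign the pieces cyclically to Stages $1,\dots,r-1$. We omit the
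$O(\log n)$ phrases that meet the last $4g$ positions.

On each of its own pieces, $\by_k$ displays $\bxh$. In the second cell of the
piece, it also displays, in base $A$, the state of $Q$ at the end of the
piece. For $2\le k\le r-1$, a \emph{window} of Stage~$k$ consists of one of
its pieces and the preceding piece. In the first cell of each window, $\by_k$
carries a tag, written with $g$ digits in base $A$, most significant first,
and flagged at its first position. Elsewhere, $\by_k$ is blank.

The tags are chosen for $k=2,3,\dots$ in turn, from left to right. The key of
a window consists of the unfinished phrase of Stage~$k$ at its start, together
with $\bz_{k-1}$ on its first cell. At the $\nu$-th occurrence of a key, draw
the tag uniformly from those integers in $\{1,\dots,2\nu\}$ that have not been
used with this key. An outcome $\omega$ of the construction then satisfies
\[
\Pr(\omega)\le2^{-T},\qquad T\dfn\sum_{\text{windows}}\log\nu.
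\]
As in Step~2 of Theorem~\ref{thm:ach}, the unfinished phrase ends within the
tag cell, since otherwise an earlier window would have had the same key and
tag.

\emph{Almost every window contains just one phrase end.} Let $j$ be the least
integer with $A^j\ge n^\eta$. Call a window \emph{early} if its tag is at
least $A^j$ and the unfinished phrase ends within its first $g-j$ positions.
Consider a key that occurs $\nu^*$ times in all and has an early window, so
that $2\nu^*\ge A^j$. The first $g-j$ digits of its tags take at most
$2\nu^*/A^j+1\le4\nu^*/A^j$ values. The phrase that ends early is determined
by the key, these digits and its endpoint. Since phrases are distinct, summing
over keys shows that a stage has at most $4gn^{1-\eta}$ early windows.

Apart from the tag, $\bz_k$ on a window is determined by the initial state and
by $\by_0$ and $\bxh$ on that window. If the window is not early, the part
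that follows the first phrase end is unchanged when the tag is reduced modulo
$A^j$. It is therefore a suffix of one of at most
$A^jq(K_0K)^{4g}\le An^{1-\eta}$ words. Only $O(g^2n^{1-\eta})$ distinct
phrases fit inside such words. Thus all but $O(g^2n^{1-\eta})$ windows contain
exactly one phrase end, located in the tag cell. We omit the $o(n/\log n)$
phrases that meet the exceptional windows.

\emph{The codelengths.} Every description begins with the position of the
phrase modulo $2(r-1)g$, at a total cost of $o(n)$ bits.

For $2\le k\le r-1$, a retained phrase that meets a piece of Stage~$k$
contains the whole piece and the cell before it. Its side information
therefore displays the state at the start of the piece. We describe the
letters of the piece by their probability under $Q$, and the final state
follows from them. A fragment of a tag is described by its number of leading
zeros and its remaining digits. The at most two fragments of a tag take
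$\log\nu+O(\log g)$ bits together, so all tags take $T+o(n)$ bits.

For Stage~1, omit the phrases contained in one of its pieces. There are at
most $q(K_0K)^{2g}(2g)^2$ of them. Each of its pieces then meets at most two
retained phrases. For each such phrase, give the state at the first position
that it shares with the piece, and the state at the end of the piece. Then
describe the shared letters under $Q$. The states cost at most $4\log q$ bits
per cycle of $2(r-1)g$ positions.

Finally, $\bxh$ is a letter-by-letter function of $\bz_{r-1}$, so
$\lambda_r=0$. Every letter of $\bxh$ has been charged under $Q$ at most once.
By Lemma~\ref{lem:ziv}(a),
\[
\sum_{k=1}^r\lambda_k\le F_\alpha(\bxh|\by_0)
+\frac{16\alpha\log(K_0K)}{(1-\alpha)(r-1)}\,n+T+o(n).
\]
Using (\ref{eq:U}) and $2^{-T}\ge\Pr(\omega)$, and summing over $\omega$, we
obtain (b). \hfill\rule{2mm}{2mm}

\end{document}
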